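# On the Optimality of Prediction Averaging for Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one pass of unregularized stochastic gradient descent with a constant step size attains the minimax rates of nonparametric logistic regression, provided that its predictions are averaged. The result holds for periodic Sobolev kernels of any order and dimension, and includes targets outside the reproducing kernel Hilbert space. The proof views the averaged prediction as a conditional gradient iterate and the parameter as its herding weight, whose smoothness we control along the whole run. We also show that, for rough targets, averaging the parameters is polynomially suboptimal.

## 1 Introduction

Given i.i.d. observations $(x_t,y_t)$ with $y_t\in\{-1,1\}$ and a feature map $\Phi$, stochastic gradient descent (SGD) on the logistic loss $\log(1+e^{-2yf(x)})$ and its *averaged prediction* are
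$$
f_0=0,\qquad f_{t+1}=f_t+\gamma\big(y_t-\tanh f_t(x_t)\big)\Phi(x_t),\qquad v_T=\frac1T\sum_{t<T}\tanh f_t. \tag{1}
$$
For least squares, averaged SGD with large steps is minimax optimal over a wide range of smoothness classes (Dieuleveut & Bach, 2016). That analysis relies on linearity. For other losses, the averaged parameter generally has a bias of order $\gamma$ (Dieuleveut et al., 2020). Babichev & Bach (2018) proposed $v_T$ to remove this bias. They argued that it converges in infinite dimension, assuming a stationary distribution, and left the rate open.

We determine the rate using the equivalence between herding and conditional gradient algorithms of Bach, Lacoste-Julien & Obozinski (2012). Consider a Sobolev kernel of order $s=\beta+d/2$ on the $d$-dimensional torus, and log-odds of smoothness $\alpha\in[\beta,2s)$. Our contributions are as follows.

- With a constant step size chosen from $T$, the estimator $v_T$ attains the minimax uniform rate $(\log T/T)^{\alpha/(2\alpha+d)}$. For $\alpha>\beta$, it also attains the minimax excess risk $T^{-2\alpha/(2\alpha+d)}$, as in least squares (Proposition 7).
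- With any small enough step size that does not depend on $T$, it is minimax optimal for $\alpha=\beta$ up to logarithmic factors (Proposition 7).
- For $\alpha<2\beta$, parameter averaging misses the minimax rate by a power of $T$, for every step size between $1/T$ and a constant times $1/\log T$ (Proposition 8).

## 2 Conditional mean estimation

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, $\beta>0$ and $s=\beta+d/2$. The kernel is $\sum_{\omega\in\mathbb Z^d}\lambda(\omega)e^{2\pi i\omega\cdot(x-x')}$. Here $\lambda:\mathbb R^d\to(0,1]$ is smooth and even, with
$$\lambda(\omega)\geq c(1+|\omega|)^{-2s},\qquad |\partial^j\lambda(\omega)|\le C_j(1+|\omega|)^{-2s-|j|}\quad\text{for all multi-indices } j.$$
This covers the periodized Matérn kernels, including the Laplace kernel ($\beta=1/2$). The reproducing kernel Hilbert space (RKHS) $\mathcal F$ has norm $\|f\|_{\mathcal F}^2=\sum|\hat f(\omega)|^2/\lambda(\omega)$. We write $K$ for the Fourier multiplier $\lambda$, so that $\Phi(x)=K\delta_x$.

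**Smoothness.** Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\geq2$. For $N\in\{1,2,4,\dots\}$, let $S_N$ be the multiplier $\chi(\omega/N)$. Put $\Delta_1=S_1$ and $\Delta_N=S_N-S_{N/2}$. The Hölder–Zygmund norm of order $\sigma>0$ is
$$[f]_\sigma=\sup_N N^\sigma\|\Delta_Nf\|_\infty.$$
It is equivalent to the Hölder norm when $\sigma$ is not an integer.

**Assumptions.** The inputs have density $p$, and $\eta(x)=\mathbb E[y|x]=\tanh f^*(x)$. For some $B\geq1$ and $\alpha\in[\beta,2s)$,
$$p\geq 1/B,\qquad [p]_\beta\le B,\qquad [f^*]_\alpha\le B.$$
When $\alpha\le s$, the function $f^*$ need not belong to $\mathcal F$.

Throughout, $T\geq3$, $L=\log T$ and $1/T\le\gamma\le\gamma_0$, where $\gamma_0$ is a small enough constant. Constants, including those hidden in $\lesssim$, depend only on the kernel, $d$, $\alpha$, $B$ and the exponents in use. The constants $c$ and $C$ may change from line to line.

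**Standard estimates.** Summing over blocks gives $\|f\|_\infty\lesssim[f]_\sigma$ and $\|f-S_Nf\|_\infty\lesssim N^{-\sigma}[f]_\sigma$. Suppose $\Psi:\mathbb R^m\to\mathbb R$ is bounded together with all its derivatives. Then (Taylor, 1991, Ch. 3; Bahouri et al., 2011, Ch. 2)
$$
[fg]_\sigma\lesssim\|f\|_\infty[g]_\sigma+[f]_\sigma\|g\|_\infty,\qquad
[\Psi(f)]_\sigma\lesssim(1+\|f\|_\infty)^{\sigma+1}(1+[f]_\sigma). \tag{2}
$$
Since $\|\Delta_Nf\|_\infty\lesssim N^{d/2}\|\Delta_Nf\|_2$, we have, for $\sigma'<\sigma$ and $\Lambda\geq1$,
$$
[f]_\beta\lesssim\|f\|_{\mathcal F},\qquad [f]_{\sigma'}\lesssim\Lambda^{\sigma'-\sigma}[f]_\sigma+\Lambda^{\sigma'+d/2}\|f\|_2. \tag{3}
$$

Let $r$ lie in a fixed compact subset of $(0,\infty)$, let $m\in\{-1,0,1\}$, and put $E=N^{-2sm}\exp(-c\gamma nN^{-2s})$. The symbol of $K^m(I-\gamma rK)^n\Delta_N$ is supported in $|\omega|\le2N$, and its derivatives of order $j$ are $\lesssim N^{-j}E$. By integration by parts and Poisson summation, its convolution kernel $\varphi$ satisfies
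$$
|\varphi(x)|\lesssim E\,N^d(1+N|x|)^{-d-2},\qquad\text{hence}\qquad \|\varphi*f\|_\infty\lesssim E\,N^{-\sigma}[f]_\sigma. \tag{4}
$$
The second bound holds because only three blocks of $f$ contribute. The first also gives $[Kf]_\beta\lesssim\|f\|_\infty$.

## 3 Related work

### 3.1 Stochastic approximation with kernels

For least squares, Dieuleveut & Bach (2016) obtain optimal rates under source conditions that correspond here to $\beta<\alpha<2s$. For losses such as the logistic loss, the rates of Orabona (2014) and Lei et al. (2018) do not exploit the decay of the kernel's spectrum. Sharper rates are known for regularized risk minimization (Marteau-Ferey et al., 2019) and for a truncated, projected form of SGD (Bai et al., 2025), when the target is in the RKHS. We know of no earlier minimax result for Eq. (1).

### 3.2 Herding and averaged predictions

Herding (Welling, 2009) matches moments at rate $1/T$ when its weights stay bounded. Bach et al. (2012) identified it with a conditional gradient algorithm. They also showed that the usual sufficient condition for boundedness, a ball inside the marginal polytope, fails in infinite dimension. Conditional herding is due to Gelfand et al. (2010), and Chen & Welling (2016) discuss positive temperatures. The stationarity equation of Babichev & Bach (2018) is a limiting form of Eq. (5) below.

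We borrow three techniques from other fields. Freezing coefficients comes from Schauder theory. Subtracting a linear noise process is standard for stochastic partial differential equations (Da Prato & Debussche, 2003). Removing rare faults scale by scale goes back to Gács (1986).

## 4 Prediction averaging as a Frank-Wolfe algorithm

Consider minimizing the moment discrepancy $\frac12\|K(p(v-\eta))\|_{\mathcal F}^2$ over functions with $|v|\le1$. Put $w_t=tK(p(\eta-v_t))$. The conditional gradient algorithm with step $1/(t+1)$ reads
$$(t+1)v_{t+1}=tv_t+\operatorname{sign}w_t,$$
and $w_t$ follows a herding recursion. Adding an entropy of weight $1/(\gamma t)$ to the linear subproblem replaces $\operatorname{sign}w_t$ by $\tanh(\gamma w_t)$. With $f_t=\gamma w_t$, this is the noise-free version of Eq. (1).

The change of variable remains exact under sampling. Let
$$e_t=y_t-\tanh f_t(x_t),\qquad \xi_t=e_t\delta_{x_t}-p(\eta-\tanh f_t),\qquad M_T=\sum_{t<T}\xi_t.$$
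The signed measures $\xi_t$ are martingale differences of total variation at most $4$. The conditional variance of $\int\varphi\,d\xi_t$ is $\lesssim\|\varphi\|_2^2$. Summing Eq. (1) gives
$$
K\Big(p(\eta-v_T)+\frac{M_T}{T}\Big)=\frac{f_T}{\gamma T}. \tag{5}
$$
This identity has no linearization error. It controls the low frequencies of $v_T-\eta$ when $f_T$ is smooth. Smoothness of all the iterates controls the high frequencies. We therefore replace the interior-ball argument by a bound on $[f_t-f^*]_\beta$.

### 4.1 Dual iterates and their linearization

Put $g_t=f_t-f^*$ and $q=p(1-\eta^2)$, so that $q\gtrsim1$ and $[q]_\beta+[1/q]_\beta\lesssim1$. Define
$$G(g)=p\big(\tanh(f^*+g)-\eta\big)=qg+Q(g).$$
Taylor's formula gives $Q(g)=pg^2\Psi(f^*,g)$ with $\Psi$ as in Eq. (2). Thus, for $\sigma\le\beta$,
$$
[Q(g)]_\sigma\lesssim(1+\|g\|_\infty)^C\|g\|_\infty[g]_\sigma. \tag{6}
$$

Let $Z_0=0$ and $Z_{t+1}=(I-\gamma K)Z_t+\gamma K\xi_t$. Then $u_t=g_t-Z_t$ solves
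$$
u_{t+1}=u_t-\gamma K\big(G(u_t+z_t)+h_t\big) \tag{7}
$$
with *inputs* $(z_t,h_t)=(Z_t,-Z_t)$.

The difference $D_t$ of two solutions with the same inputs satisfies $D_{t+1}=D_t-\gamma K(q_tD_t)$. Here $q_t/p\in(0,1]$ is a difference quotient of $\tanh$. Expanding the square and using $\gamma\|p\|_\infty\le1$ gives
$$
\|D_{t+1}\|_{\mathcal F}^2\le\|D_t\|_{\mathcal F}^2-\gamma\int q_tD_t^2. \tag{8}
$$

Let $N_T$ be the smallest power of two that is at least $(\gamma T)^{1/2s}$.

**Proposition 1.** *On an event $\mathcal E$ of probability at least $1-T^{-4}$,*
$$\max_{t\le T}[Z_t]_\beta\lesssim\sqrt{\gamma L}+\gamma L,\qquad \|S_{N_T}M_T\|_\infty\lesssim\sqrt{TN_T^dL}.$$

**Proof.** We have $Z_t=\gamma\sum_{j<t}(I-\gamma K)^jK\xi_{t-1-j}$. Consider the terms of $\Delta_NZ_t(x)$ with lags $j\geq n$. By Eq. (4), each term, and also the sum of their conditional variances, is
$$
\lesssim\gamma N^{-2\beta}\exp(-c\gamma nN^{-2s}). \tag{9}
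$$
A martingale with increments bounded by $b$ and total conditional variance at most $V$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2V+2bx)}$ (Freedman, 1975). Moreover, the supremum norm of a trigonometric polynomial of degree $2N$ is at most twice its maximum on a grid of $O(N^d)$ points.

A union bound thus handles all $t\le T$ and $N\le T^{1/\beta}$. For larger $N$, deterministically, $\|\Delta_NZ_t\|_\infty\lesssim\gamma TN^{-2\beta}\le\gamma N^{-\beta}$.

For $S_{N_T}M_T$, use $b\lesssim N_T^d$, $V\lesssim TN_T^d$ and $N_T^dL\lesssim T$. ∎

**Proposition 2.** *Let $0<\sigma\le\beta$, $0\le\kappa<1$, $\nu\geq0$ and $a_t=\nu+(1+\gamma t)^{-\kappa}$. Suppose that $[u_0]_{\sigma+2s\kappa}\le H$ and, for $t<n$,*
$$u_{t+1}=u_t-\gamma K(qu_t+h_t),\qquad [h_t]_\sigma\le Ha_t.$$
*Then $[u_t]_\sigma\lesssim Ha_t$ for $t\le n$, uniformly in $\nu$, $\gamma$ and $n$.*

**Proof.** If $b\geq0$ is nonincreasing and $b(0)+\int_0^\infty b\lesssim1$, then
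$$
\gamma\sum_{j<t}b(\gamma j)a_{t-1-j}\lesssim a_t. \tag{10}
$$
Indeed, for $j\le t/2$ we have $a_{t-1-j}\lesssim a_t$. For $j>t/2$ we use $b(\gamma j)\lesssim(1+\gamma t)^{-1}$ and $\gamma\sum_{i<t}a_i\lesssim(1+\gamma t)a_t$.

*Bound in $L^2$.* The operator $P=K(q\,\cdot)$ is bounded, self-adjoint and nonnegative on $L^2(q)$. Hence $\|P^m(I-\gamma P)^j\|\lesssim(1+\gamma j)^{-m}$ for $m=0,1,2$. Also $\Delta_N\phi=P(q^{-1}K^{-1}\Delta_N\phi)$. For $m\in\{0,1\}$ and $\theta\in[0,1]$, a geometric mean of the two resulting bounds gives
$$
\|P^m(I-\gamma P)^j\Delta_N\phi\|_2\lesssim(1+\gamma j)^{-m-\theta}N^{2s\theta}\|\Delta_N\phi\|_\infty.
$$
We apply this to
$$u_t=(I-\gamma P)^tu_0-\gamma\sum_{j<t}P(I-\gamma P)^j(h_{t-1-j}/q),$$
with $\theta=\kappa$ in the first term and $\theta=\sigma/4s$ in the others. Summing over $N$ and using Eq. (10) yields $\|u_t\|_2\lesssim Ha_t$.

*Freezing the coefficient.* Fix $N$ and $x$, and put $r=q(x)$. Let $\varphi_j$ be the kernel of $K(I-\gamma rK)^j\Delta_N$, and let $b(\tau)=N^{-2s}e^{-c\tau N^{-2s}}$. Then
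$$
\Delta_Nu_t=(I-\gamma rK)^t\Delta_Nu_0-\gamma\sum_{j<t}\varphi_j*\big((q-r)u_{t-1-j}+h_{t-1-j}\big).
$$
By Eqs. (4) and (10), the terms involving $u_0$ and $h$ are $\lesssim N^{-\sigma}Ha_t$. With $\theta=\min(\sigma,1)/2$, we claim that
$$|\varphi_j*((q-r)u)(x)|\lesssim b(\gamma j)N^{-\sigma}[u]_{\sigma-\theta}.$$

The claim is immediate for $N\le8$. Otherwise, write $q-r=(q-S_{N/8}q)+\tilde q$. The first part is uniformly $\lesssim N^{-\beta}$, which suffices. The function $\tilde q$ has frequencies at most $N/4$. In its contribution we may therefore replace $u$ by $(S_{4N}-S_{N/8})u$, which is uniformly $\lesssim N^{\theta-\sigma}[u]_{\sigma-\theta}$. Finally $|\tilde q(x')|\lesssim N^{-\beta}+|x'-x|^\theta$, so Eq. (4) gains a factor $N^{-\theta}$. This proves the claim.

Let $X=\max_{t\le n}[u_t]_\sigma/a_t$, which is finite. The claim, Eq. (3) and the $L^2$ bound give
$$X\lesssim H+\Lambda^{-\theta}X+\Lambda^{\sigma+d/2}H.$$
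We conclude by taking $\Lambda$ to be a large constant. ∎

For $\vartheta\in[0,1]$, define $\|f\|_\star=[f]_{\beta/2}+\vartheta[f]_\beta$. No constant below depends on $\vartheta$.

**Proposition 3.** *There are $\delta_0>0$ and $C_0\geq1$ with the following property. If a solution of Eq. (7) has $\|u_0\|_\star,\|z_t\|_\star,\|h_t\|_\star\le\delta\le\delta_0$ for $t<n$, then $\|u_t\|_\star\le C_0\delta$ for $t\le n$.*

**Proof.** Eq. (7) is the recursion of Proposition 2 with forcing $qz_t+h_t+Q(u_t+z_t)$. If the conclusion holds before time $t$, Eq. (6) bounds the norm of this forcing by $C\delta+C(C_0+1)^2\delta^2$. Apply Proposition 2 with $\kappa=\nu=0$, for $\sigma=\beta/2$ and for $\sigma=\beta$. The induction closes if $C_0$ is chosen large and then $\delta_0$ small. ∎

### 4.2 Smoothness of the dual iterates

From now on,
$$\kappa=\frac{\alpha-\beta}{2s},\qquad a_t=\sqrt{\gamma L}+(1+\gamma t)^{-\kappa}.$$

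**Proposition 4.** *There are constants $c_0\in(0,1]$ and $\tau$ such that the following holds on $\mathcal E$ when $\gamma L\le c_0$. For all $t\le T$ we have $[g_t]_\beta\lesssim a_t$. If also $\gamma t\geq\tau$, then $\|g_t\|_\infty\le1/2$.*

**Proof.** *Initial phase.* Take $\vartheta=0$ and a small $\delta>0$. Choose $\Lambda$ with $\|S_\Lambda f^*-f^*\|_\star\le\delta$. Let $\bar u$ and $u^\circ$ solve Eq. (7) with zero inputs, starting from $-f^*$ and $S_\Lambda f^*-f^*$ respectively. Proposition 3 gives $\|u^\circ_t\|_\star\le C_0\delta$.

By Eq. (8), $D_t=\bar u_t-u_t^\circ$ satisfies $\|D_t\|_{\mathcal F}\le\|S_\Lambda f^*\|_{\mathcal F}\le C_\delta$. Both solutions are thus uniformly bounded, so $q_t\geq c_\delta>0$. Summing Eq. (8) now bounds $\gamma\sum_t\|D_t\|_2^2$ in terms of $\delta$. By Eq. (3), there are $\tau=\tau(\delta)$ and $t_0\le\tau/\gamma$ with $\|D_{t_0}\|_\star\le\delta$.

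Now let $u_t=g_t-Z_t$. Since $G$ is Lipschitz in the uniform norm,
$$\|u_{t+1}-\bar u_{t+1}\|_\star\le(1+C\gamma)\|u_t-\bar u_t\|_\star+C\gamma\|Z_t\|_\star.$$
If $c_0$ is small enough in terms of $\delta$, it follows that $\|Z_t\|_\star\le\delta$ for $t\le T$ and, when $t_0\le T$, that $\|u_{t_0}\|_\star\le(C_0+2)\delta$. Proposition 3, restarted at $t_0$, gives $\|g_t\|_\infty\le C\delta$ for $\tau/\gamma\le t\le T$, with $C$ independent of $\delta$.

*Decay.* Let $X=\max_{t\le T}[g_t]_\beta/a_t$. We have $[u_{t+1}-u_t]_\beta\lesssim\gamma$. Hence $X$ is finite, and $[Q(g_t)]_\beta\le C_\delta a_t$ for $\gamma t<\tau$. At later times, Eq. (6) gives $[Q(g_t)]_\beta\lesssim\delta Xa_t$.

Apply Proposition 2 with $\sigma=\beta$ and forcing $(q-1)Z_t+Q(g_t)$. It yields $X\le C_\delta+C\delta X$. We conclude by fixing $\delta$ small. ∎

When $\gamma$ does not depend on $T$, the noise occasionally leaves the range allowed by Proposition 3. We show that sparse excursions do no lasting damage.

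For integers $A$ and $R_0$, let $R_{\ell+1}=R_\ell^A$, $n_\ell=R_\ell\lceil1/\gamma\rceil$ and $W_\ell=n_{\ell+1}/R_\ell^2$. An *$\ell$-period* is a time interval $[in_\ell,(i+1)n_\ell)$. Let $\mathcal B_\ell$ be any union of $\ell$-periods that has at most $R_\ell$ of them in each $(\ell+1)$-period. Let $\mathcal B_\ell^+$ be the set of times $t$ such that $[t-2W_\ell,t]$ meets $\mathcal B_\ell$.

**Proposition 5.** *There are $\delta>0$ and $A$ such that the following holds for all large enough $R_0$, all $\ell\geq0$ and all $\vartheta\le1/R_\ell$. Suppose that a solution of Eq. (7) has $\|u_0\|_\star\le\delta$ and, for $t<n$,*
$$\|z_t\|_\star,\ \|h_t\|_\star\le\delta(1+2^{-\ell})+\sum_{j<\ell}R_j^2\,\mathbf 1_{t\in\mathcal B_j}.$$
*Then $\|u_t\|_\star\le1+\sum_{j<\ell}R_j^5\,\mathbf 1_{t\in\mathcal B_j^+}$ for $t\le n$.*

**Proof.** The case $\ell=0$ follows from Proposition 3 for small $\delta$. Assume the statement at level $\ell$, consider inputs admissible at level $\ell+1$, and write $R=R_\ell$ and $W=W_\ell$. We will choose exponents $A_1$, $A_2$ and $A\geq5$ in this order, and then $R_0$ large enough to absorb constants.

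The set $\mathcal B_j^+$ occupies a fraction at most $6/R_j$ of each $(j+1)$-period. This has two consequences.

- In each $\ell$-period, at least half of the times are *quiet*, that is, outside $\bigcup_{j<\ell}\mathcal B_j^+$.
- A maximal interval of $\mathcal B_\ell^+$ meets at most two $(\ell+1)$-periods. It therefore contains at most $2R$ periods of $\mathcal B_\ell$.

*Construction.* We build a second solution $\tilde u$ of Eq. (7) with $\tilde u_0=u_0$, and put $D=u-\tilde u$. Its inputs are zero on $\mathcal B_\ell$. Elsewhere they are $(z_t,h_t)$, except during *erasures*.

After a period of $\mathcal B_\ell$, an erasure begins at the first time $t_1\notin\mathcal B_\ell$ with $\|D_{t_1}\|_\star\le R^{-A_1}$. It sets $D_{t+1}=D_t-D_{t_1}/W$ for $W$ steps, or until the next time in $\mathcal B_\ell$. This amounts to using the inputs $z_t$ and
$$
\tilde h_t=h_t+G(u_t+z_t)-G(\tilde u_t+z_t)-\frac{K^{-1}D_{t_1}}{\gamma W}. \tag{11}
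$$

We prove by induction on time that the inputs of $\tilde u$ are admissible at level $\ell$, and that $D$ vanishes outside $\mathcal B_\ell^+$. Up to the current time, the statement at level $\ell$ then gives $\|\tilde u_t\|_\star\lesssim R$, and $\|\tilde u_t\|_\star\le1$ at quiet times.

*Size of $D$.* By Eq. (8), $\|D\|_{\mathcal F}$ increases only on $\mathcal B_\ell$, where it grows by $O(\gamma R^2)$ per step. The current maximal interval of $\mathcal B_\ell^+$ starts with $D=0$ and contains at most $2Rn_\ell$ such steps. Hence $\|D\|_{\mathcal F}\lesssim R^4$.

*Waiting time.* At quiet times outside $\mathcal B_\ell$, the function $f^*+\tilde u_t+z_t$ is uniformly bounded and $\|D_t\|_\infty\lesssim R^4$. Thus $q_t\gtrsim R^{-4}$ in Eq. (8). Among $R^{A_2}$ consecutive $\ell$-periods spent waiting for an erasure, some time therefore has $\|D_t\|_2^2\lesssim R^{12-A_2}$.

By Eq. (3) and $\vartheta\le R^{-A}$, this implies $\|D_t\|_\star\le R^{-A_1}$ when $A_2$ and $A$ are large. Unless $\mathcal B_\ell$ intervenes, an erasure thus begins within $R^{A_2}n_\ell\le W$ steps. It follows that $D$ vanishes outside $\mathcal B_\ell^+$.

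*Cost of an erasure.* Eq. (2) gives
$$\|G(a+D)-G(a)\|_\star\lesssim(1+\|a\|_\star+\|D\|_\star)^C\|D\|_\star.$$
Each step spent in $\mathcal B_\ell$ or waiting therefore changes $\|K^{-1}D\|_\star$ by $O(\gamma R^C)$. The current interval has at most $2R(1+R^{A_2})n_\ell$ such steps, and erasures only shrink $D$. Eq. (11) then gives
$$\|\tilde h_t-h_t\|_\star\lesssim R^{C-A_1}+R^{C+A_2-A},$$
with $C$ independent of $A_1$, $A_2$ and $A$. Our choices make this at most $\delta2^{-\ell-1}$, which proves admissibility.

The conclusion at level $\ell+1$ follows from $u=\tilde u+D$. ∎

**Proposition 6.** *For every $\gamma\le\gamma_0$, with probability at least $1-2T^{-4}$, the event $\mathcal E$ holds and $\max_{t\le T}[g_t]_\beta\lesssim L^C$.*

**Proof.** Extend the sample to an infinite sequence. Take $\delta$ and $A$ from Proposition 5, and take $R_0$ large and even. Let $Z_t^{(\ell)}$ be the part of $Z_t$ with lags in $[n_{\ell-1},n_\ell)$, with the conventions $n_{-1}=0$ and $R_{-1}=1$.

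Call an $\ell$-period *noisy* if $[Z_t^{(\ell)}]_{\beta/2}>\delta2^{-\ell-2}$ at one of its times. Call it *bad* if it is noisy or contains more than $R_{\ell-1}$ bad $(\ell-1)$-periods. Let $\pi_\ell$ and $p_\ell$ be the suprema of the probabilities of these two events, conditionally on the data before the preceding $\ell$-period.

By Eq. (9), the increments and the total conditional variance of $N^{\beta/2}\Delta_NZ_t^{(\ell)}(x)$ are $\lesssim\gamma N^{-\beta/2}R_{\ell-1}^{-\beta/4s}$. The union bound of Proposition 1 gives
$$\pi_\ell\lesssim n_\ell\sum_NN^d\exp\big(-c\,4^{-\ell}N^{\beta/2}R_{\ell-1}^{\beta/4s}/\gamma\big).$$
Put $\varepsilon_\ell=R_{\ell+1}^{-2}\exp(-R_{\ell-1}^{\beta/8s})$. Since $R_\ell$ grows doubly exponentially, a small enough $\gamma_0$ ensures $\pi_\ell\le\varepsilon_\ell/2$ for all $\ell$.

A bad period that is not noisy contains $R_{\ell-1}/2$ pairwise nonadjacent bad subperiods. Successive conditioning gives
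$$p_\ell\le\pi_\ell+(R_\ell\,p_{\ell-1})^{R_{\ell-1}/2}.$$
If $p_{\ell-1}\le\varepsilon_{\ell-1}$, the last term is at most $R_\ell^{-R_{\ell-1}/2}\le\varepsilon_\ell/2$. By induction, $p_\ell\le\varepsilon_\ell$ for all $\ell$.

Let $\ell^*$ be the first level with $R_{\ell^*-1}^{\beta/8s}\geq6L$, so that $R_{\ell^*}\lesssim L^C$. With probability at least $1-T^{-4}$, no bad period of level at least $\ell^*$ meets $[0,T]$. We work on the intersection of this event with $\mathcal E$.

Let $\mathcal B_\ell$ be the union of the bad $\ell$-periods that lie in no larger bad period. For $t\le T$, we have $[Z_t]_{\beta/2}\lesssim R_\ell$ on $\mathcal B_\ell$, by the increment bound in Eq. (9). Outside these sets, $[Z_t]_{\beta/2}\le\delta/2$.

Take $\vartheta=\min(1/R_{\ell^*},c/L)$ with $c$ small. Proposition 5 applies at level $\ell^*$ to the solution with inputs $(Z_t,-Z_t)$ started at $S_\Lambda f^*-f^*$, for a large constant $\Lambda$. This solution therefore has $[\,\cdot\,]_\beta\lesssim L^C$. By Eq. (8), it stays within bounded $\mathcal F$-distance of $g_t-Z_t$. ∎

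### 4.3 Convergence analysis

We can now state the main result.

**Proposition 7.** *Let $1/T\le\gamma\le\gamma_0$.*

*(a) If $\gamma\log T\le c_0$, then with probability at least $1-T^{-4}$,*
$$\|v_T-\eta\|_\infty\lesssim(\gamma T)^{-\alpha/2s}+\sqrt{\frac{(\gamma T)^{d/2s}\log T}{T}}.$$

*(b) Without this restriction, the same bound multiplied by $(\log T)^C$ holds with probability at least $1-2T^{-4}$.*

*(c) If $\gamma\log^2T\le c_0$, then*
$$\mathbb E\|v_T-\eta\|_2^2\lesssim(\gamma T)^{-\alpha/s}+\frac{(\gamma T)^{d/2s}}{T}.$$
*The same bound holds for the expected excess logistic risk of $\tanh^{-1}v_T$.*

**Proof.** Write $N=N_T$ and $\Gamma=p(v_T-\eta)=\frac1T\sum_{t<T}G(g_t)$. Since $\gamma N^{-2\beta}\asymp N^d/T$, the bound in (a) is of order $N^{-\beta}a_T$. Eq. (5) gives
$$
\Gamma=(I-S_N)\Gamma+\frac{S_NM_T}{T}-\frac{K^{-1}S_N(f^*+g_T)}{\gamma T}. \tag{12}
$$

(a) On $\mathcal E$, Proposition 4 and Eq. (6) give $[\Gamma]_\beta\lesssim\frac1T\sum_{t<T}a_t\lesssim a_T$. The first term of Eq. (12) is therefore $\lesssim N^{-\beta}a_T$. Proposition 1 handles the second. By Eq. (4) and $\alpha<2s$, the third is
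$$\lesssim N^{-2s}\sum_{N'\le N}\big(N'^{\,2s-\alpha}+N'^{\,2s-\beta}a_T\big)\lesssim N^{-\beta}a_T.$$

(b) We may assume $\gamma L>c_0$, so that $a_t\gtrsim1$. Proposition 6 and Eq. (6) give $[g_t]_\beta+[G(g_t)]_\beta\lesssim L^Ca_t$. The argument of (a) then applies.

(c) Let $Y_0=0$ and $Y_{t+1}=Y_t-\gamma K(qY_t)+\gamma K\xi_t$. Then $U_t=g_t-Y_t$ follows the recursion of Proposition 2 with forcing $Q(g_t)$. On $\mathcal E$,
$$[Q(g_t)]_\beta\lesssim a_t^2\lesssim\sqrt\gamma+(1+\gamma t)^{-\kappa},$$
so $[U_t]_\beta$ obeys the last bound too.

Substitute $G(g_t)=qY_t+qU_t+Q(g_t)$ and $g_T=Y_T+U_T$ into Eq. (12). As in (a), the terms involving neither $Y$ nor $M_T$ are $\lesssim N^{-\alpha}+\sqrt\gamma N^{-\beta}$ on $\mathcal E$. Also $\mathbb E\|S_NM_T/T\|_2^2\lesssim N^d/T$.

It remains to bound the terms involving $Y$. For a test function $\phi$, put $D_j=(I-\gamma P)^jK\phi$, with $P=K(q\,\cdot)$. Then $\int\phi Y_t=\gamma\sum_{j<t}\int D_j\,d\xi_{t-1-j}$. Eq. (8) gives
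$$\mathbb E\Big|\int\phi Y_t\Big|^2\lesssim\gamma^2\sum_j\|D_j\|_2^2\lesssim\gamma\sum_\omega\lambda(\omega)|\hat\phi(\omega)|^2.$$
Taking $\phi=e^{-2\pi i\omega\cdot x}$ yields $\mathbb E\|K^{-1}S_NY_T/(\gamma T)\|_2^2\lesssim\gamma N^{-2\beta}$. Taking $\phi=qe^{-2\pi i\omega\cdot x}$ yields
$$\mathbb E\|(I-S_N)(qY_t)\|_2^2\lesssim\gamma\sum_{|\omega+\omega'|>N}\lambda(\omega)|\hat q(\omega')|^2\lesssim\gamma N^{-2\beta},$$
because one of $|\omega|$ and $|\omega'|$ exceeds $N/2$. The complement of $\mathcal E$ contributes $O(T^{-4})$ to $\mathbb E\|v_T-\eta\|_2^2$.

On $\mathcal E$, both $v_T$ and $\eta$ are bounded away from $\pm1$, so the excess logistic risk is $\lesssim\|v_T-\eta\|_2^2$. Off $\mathcal E$ it is $O(T)$, since $\|f_t\|_\infty\lesssim T$. ∎

For large $T$, three choices of step size give the announced rates.

| Step size $\gamma$ | Smoothness | Error |
|---|---|---|
| $c_0T^{-1}(T/\log T)^{2s/(2\alpha+d)}$ | $\beta\le\alpha<2s$ | uniform: $(\log T/T)^{\alpha/(2\alpha+d)}$ |
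| $T^{-2(\alpha-\beta)/(2\alpha+d)}$ | $\beta<\alpha<2s$ | mean squared: $T^{-2\alpha/(2\alpha+d)}$ |
| any fixed $\gamma\le\gamma_0$ | $\alpha=\beta$ | uniform: $T^{-\beta/(2\beta+d)}(\log T)^C$ |

The first two are the classical minimax rates (Stone, 1982; see Yang, 1999, for binary labels). By the Borel–Cantelli lemma, the third holds almost surely along a single infinite run.

### 4.4 Computational issues

Training requires $O(T^2)$ kernel evaluations. At a test point $x$, the values $f_t(x)$ are the partial sums of one kernel expansion. Computing $v_T(x)$ thus takes $O(T)$ operations, as does evaluating the averaged parameter.

## 5 Comparison with parameter averaging

Let $\bar f_T=\frac1T\sum_{t<T}f_t$ and $\gamma^\circ=T^{-\alpha/(\alpha+2s)}$. When $\alpha<2\beta$, the quantity $\gamma^\circ$ exceeds $T^{-\alpha/(2\alpha+d)}$ by a power of $T$.

**Proposition 8.** *Let $\beta\le\alpha<2\beta$ and $p=1$. For large $T$ and every $\gamma\in[1/T,c_0/\log T]$, some admissible $f^*$ satisfies $\mathbb E\|\tanh\bar f_T-\eta\|_1\gtrsim\gamma^\circ$.*

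**Proof.** The iterates are uniformly bounded on $\mathcal E$ and are $O(T)$ off it. It therefore suffices to bound $\mathbb E\|\bar f_T-f^*\|_1$ from below.

*Case $\gamma\geq\gamma^\circ$.* Take $f^*=1$, and put $V=\frac1T\sum_{t<T}\mathbb E\|g_t\|_2^2$ and $m_t=\int g_t$. We have $m_{t+1}=m_t+\gamma\lambda(0)e_t$. Given the past, $e_t$ has second moment at least $1-\eta^2$, and its mean is at most $\|g_t\|_2$ in absolute value. Hence
$$\mathbb Em_{t+1}^2\geq\mathbb Em_t^2-2\gamma\,\mathbb E\|g_t\|_2^2+c\gamma^2.$$
Since $\mathbb Em_T^2\lesssim1$, summing gives $V\geq c\gamma-C/(\gamma T)$.

On $\mathcal E$, for $\gamma t\geq\tau$, strong concavity of $\tanh$ on $[1/2,3/2]$ gives $Q(g_t)\le-cg_t^2$. Eq. (5) gives $|\mathbb E\int\Gamma|\lesssim1/(\gamma T)$. As $q$ is constant,
$$q\,\mathbb E\int(\bar f_T-f^*)=\mathbb E\int\Gamma-\frac1T\sum_{t<T}\mathbb E\int Q(g_t)\geq cV-\frac{C}{\gamma T}.$$
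The right-hand side is $\gtrsim\gamma$, because $(\gamma^\circ)^2T\to\infty$.

*Case $\gamma<\gamma^\circ$.* Here $\gamma<(\gamma T)^{-\alpha/2s}$. As $\alpha<2\beta$, for large $T$ we have $\gamma L\le\gamma^{2(\alpha-\beta)/\alpha}\le(\gamma T)^{-2\kappa}$. Hence $a_T\lesssim N_T^{\beta-\alpha}$.

Take $\omega=(\Lambda N_T,0,\dots,0)$ with $\Lambda$ an integer, and $f^*(x)=(2|\omega|)^{-\alpha}\cos(2\pi\omega\cdot x)$. Eq. (5) at time $t\le T$ and Proposition 4 give
$$|\mathbb E\hat f_t(\omega)|\lesssim\gamma T|\omega|^{-2s}\big(|\omega|^{-\beta}a_T+T^{-4}\big)\lesssim\Lambda^{-2s}N_T^{-\alpha}.$$
The corresponding coefficient of $f^*$ is of order $\Lambda^{-\alpha}N_T^{-\alpha}$. Since $\alpha<2s$, a large constant $\Lambda$ gives $\mathbb E\|\bar f_T-f^*\|_1\gtrsim N_T^{-\alpha}\gtrsim\gamma^\circ$. ∎

## 6 Conclusion

Averaging predictions gives kernel logistic regression the one-pass rates of least squares. The conditional gradient identity removes the bias caused by the nonlinearity, and Hölder bounds on the dual iterates replace the boundedness used in finite-dimensional herding.

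Our results require a periodic domain, a Hölder density bounded below, and a step size below a constant that we have not made explicit. For a step size independent of $T$, we obtain optimality only up to logarithmic factors. We do not treat the zero-temperature limit, which is the voted kernel perceptron.
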